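# Learning Hard Constraints from Distributed and Streaming Demonstrations: The Implicit Bias of Multiple Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which reward and which constraints are learned by MA-BIRDS, the single-loop distributed inverse constrained reinforcement learning algorithm of Liu and Zhu. When the experts obey hard constraints, its inner-level problem has no minimizer, so the objective does not answer the question. We answer it for finite games with a finite horizon, i.i.d. demonstrations, a fixed window, and exact soft Bellman policies. Let the cost and reward step sizes decay as $n^{-\eta_c}$ and $n^{-\eta_r}$, where $\eta_c,\eta_r\in(1/2,1)$. For linear rewards, the parameters divided by $\ln n$ converge almost surely to an explicit limit. The slower parameter solves a maximum-margin problem. The faster one solves a truncated lexicographic max-min problem, which includes the prenucleolus of cooperative games as a special case. For bounded Lipschitz reward models, the normalized cost converges to a maximum-margin cost that does not depend on the reward model. We obtain the exact decay exponent of the constraint violation. We also show that, with linear rewards, a faster cost update does not ensure that an active constraint is learned, while a large enough ratio $(1-\eta_c)/(1-\eta_r)$ does. These results follow from an implicit bias theorem for gradient descent with any number of power-law time scales.

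## 1 Introduction

Inverse constrained reinforcement learning explains demonstrations by a reward together with constraints [2, 3]. One reason to learn both is that the constraints should remain valid when the task changes. MA-BIRDS [1] does this from distributed and streaming data. At each iteration it takes one gradient step on the reward and one on the cost, using two separately decaying step sizes. Its guarantees concern consensus, local regret, and the constraint violation of the learned policy.

These guarantees do not say what the learned constraints are. The experts never violate a hard constraint, while a soft Bellman policy violates it with positive probability. Hence the loss keeps decreasing as the parameters go to infinity, and it does so in many directions. Some directions attribute the experts' avoidance to the cost and others to the reward. We determine which direction the two step sizes select.

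**Related works and our improvements.** For logistic regression, gradient descent diverges in the maximum-margin direction, on separable data [4] and on the separable part of general data [5]. Stochastic gradients are treated in [6]. Adaptive methods change the norm that defines the margin [7], and for Adam the bias also depends on the learning-rate schedule [8]. We are not aware of an earlier characterization for parameter blocks whose step sizes decay at different powers. In that case the limit need not be a maximum-margin solution. Moreover, under stochastic transitions the causal-entropy likelihood [9] is not a logistic loss, and the quantities that replace the margins are neither convex nor concave. Our theorem handles both features.

Lexicographic max-min solutions are classical. They define the nucleolus [10], are found by the iterative scheme of [11], and arise as limits of exponential penalty paths [12] and of norm-constrained paths [13]. Here they describe the algorithm's own iterates, at levels set by the step-size exponents. The usual two-timescale analyses [14, 15] assume that the fast problem has a solution, which fails here.

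In inverse reinforcement learning, the cone of rewards that make an expert optimal is due to [16], and maximum-margin planning [17] imposes a margin by design. Paper [18] characterizes the ambiguity between rewards and constraints. We show how the algorithm resolves it.

**Contribution statement.** We make three contributions. First, we find the limit direction of gradient descent on the causal-entropy likelihood with linear payoffs, for any number of power-law time scales (Theorem 1). Second, we deduce the almost sure limit of MA-BIRDS, including its rollouts, window, and time-varying network (Theorem 2). Third, we find its exact violation exponent and show when the learned cost remains safe under a new reward (Corollaries 1 and 2).

## 2 Model

This section specializes the model of [1] to finite games.

**Experts.** The joint state set $\mathcal S$, the joint action set $\mathcal A$, and the horizon $T$ are finite. The initial distribution is $P_0$, the transition kernel is $P$, and the discount factor is $\gamma\in(0,1]$. Let $\mathcal E$ be the set of *triples* $e=(t,s,a)$ that some policy visits with positive probability. Functions on $\mathcal E$ are written as vectors. The true cost is $c_E=\Phi\omega_E$, where the feature matrix $\Phi$ and the weight $\omega_E$ are nonnegative. A triple is *unsafe* if $c_E(e)>0$. The experts' policy $\pi_E$ never visits an unsafe triple. We need nothing else about $\pi_E$.

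**Learners.** At iteration $n$, learner $v\in\{1,\dots,N_L\}$ observes a trajectory $\zeta^{[v]}(n)$. Each learner's trajectories are i.i.d. draws from $\pi_E$. The learner keeps a reward parameter $\theta^{[v]}(n)$ and a cost parameter $\omega^{[v]}(n)$.

**Assumption 1.** *The reward model is either* linear*, $r_\theta=\Psi\theta$, or* bounded*, meaning that $r_\theta$ and $\nabla_\theta r_\theta$ are bounded uniformly in $\theta$.*

**Assumption 2.** *The communication matrices $W(n)$ are doubly stochastic. Their diagonal entries and nonzero entries are at least some $\epsilon>0$. For some $B$, the union of any $B$ consecutive communication graphs is strongly connected.*

Both reward classes and the network conditions come from [1].

**Notions and Notations.** For a policy $\pi$, let $\nu_\pi(t,s,a)=\gamma^t\Pr_\pi(S_t=s,A_t=a)$. Put $\nu_E=\nu_{\pi_E}$ and $J_{c_E}(\pi)=\langle c_E,\nu_\pi\rangle$. The empirical version of $\nu_\pi$ for one trajectory is $\nu(\zeta)$. A payoff $u\in\mathbb R^{\mathcal E}$ defines the soft Bellman policy $\pi_u$ through $V_{T+1}=0$ and

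$$Q_t(s,a)=u(t,s,a)+\gamma\sum_{s'}P(s'|s,a)V_{t+1}(s'),\qquad V_t(s)=\ln\sum_a e^{Q_t(s,a)},\qquad \pi_{u,t}(a|s)=e^{Q_t(s,a)-V_t(s)}.$$

Write $\nu_u=\nu_{\pi_u}$ and $V(u)=E_{P_0}V_0$. Replacing log-sum-exp by the maximum gives $Q_t^*$, $V_t^*$, and $V^*(u)$. The learners use the payoff $r_\theta-\Phi\omega$, so our $\omega$ has the opposite sign to the dual variable in [1]. The norm $|\cdot|$ is Euclidean, and $a\wedge b=\min\{a,b\}$.

## 3 Problem Formulation

**The inner-level problem.** The inner objective of [1] is $V(r_\theta-\Phi\omega)+\langle\Phi\omega,\bar\nu\rangle$, where $\bar\nu$ averages $\nu(\zeta)$ over the current demonstrations. Its derivative in the direction $\omega_E$ is $-J_{c_E}(\pi_{r_\theta-\Phi\omega})$. This is negative everywhere as soon as an unsafe triple exists. The minimizer asserted in [1, Lemma 2] therefore does not exist in this setting, and we study the iterates directly.

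**Visitation exponents.** The *gap* of $e=(t,s,a)$ is $g_e(u)=V_t^*(s)-Q_t^*(s,a)\ge0$. Its *exponent* is

$$\delta_e(u)=\min\Big\{\sum_{i=0}^t g_{e_i}(u):\ e_0,\dots,e_t=e\text{ is a possible path}\Big\}.$$

Both functions are Lipschitz, piecewise linear, and positively homogeneous.

**Lemma 1.** *The function $V$ is convex, and its gradient $\nu_u$ is Lipschitz. There is a constant $C$ such that, for all $u,u'$, and $e$:*

*(i) $|\ln\nu_u(e)+\delta_e(u)|\le C$;*

*(ii) $\langle\nu_u-\nu_{u'},u-u'\rangle\ge\gamma^T\big(\sqrt{\nu_u(e)}-\sqrt{\nu_{u'}(e)}\big)^2$.*

All proofs are in the Appendix.

**The selection problem.** Consider payoffs $Ax$, where $x=(x_1,\dots,x_k)$ is split into blocks with *levels* $0<p_1<\dots<p_k<1$. Block $j$ will have step size $n^{p_j-1}$, so block 1 is the slowest. Abbreviate $g_e(x)=g_e(Ax)$ and $\delta_e(x)=\delta_e(Ax)$. The parameters that make the experts optimal form the cone

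$$K_0=\{x:\ g_e(x)=0\text{ whenever }\nu_E(e)>0\}.$$

For $p>0$, list the numbers $\delta_e(x)\wedge p$, $e\in\mathcal E$, in nondecreasing order. Let $\operatorname{Lex}_p(K)$ be the set of $x\in K$ for which this list is lexicographically largest. For $j=1,\dots,k$, define

$$\tilde K_j=\operatorname{Lex}_{p_j}(K_{j-1}),\qquad x_j^\star=\arg\min\{|x_j|:x\in\tilde K_j\},\qquad K_j=\{x\in\tilde K_j:x_j=x_j^\star\}.\tag{1}$$

Thus the exponents are raised as evenly as possible. When the level reaches $p_j$, block $j$ is frozen at the smallest value that still achieves the best list.

**Lemma 2.** *The sets in (1) are nonempty polyhedra, so $x^\star$ is well defined. If $I_0$ is the set of triples whose exponent vanishes on all of $K_0$, then*

$$\tilde K_1=\{x\in K_0:\ \delta_e(x)\ge p_1\text{ for all }e\notin I_0\}.\tag{2}$$

The slowest block therefore solves a maximum-margin problem in which the faster blocks are free of charge. Once it is frozen, some exponents may be unable to reach the next level. The lexicographic rule then matters.

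## 4 Algorithm and Performance Guarantee

We first analyze a deterministic recursion and then reduce the distributed algorithm to it.

### 4.1 Gradient descent on several time scales

Let $D_n$ multiply block $j$ by $n^{p_j-1}$.

**Theorem 1.** *Let $s_n\in\mathbb R^{\mathcal E}$ be any sequence with $s_n=o(\ln n)$. From any initial point, let*

$$x_{n+1}=x_n-D_nA^\top(\nu_{u_n}-\nu_E),\qquad u_n=Ax_n+s_n.\tag{3}$$

*Then $x_n/\ln n\to x^\star$, the solution of (1).*

No separability or realizability is assumed. A constant factor $\bar a_i$ in the step size of coordinate $i$ is removed by rescaling that coordinate. Its only effect is to replace the squared norm in (1) by $\sum_i x_i^2/\bar a_i$.

For $T=0$ and $s_n=0$, recursion (3) is multiclass logistic regression with block-wise schedules, and one block gives the known maximum-margin direction [4, 5]. The arbitrary term $s_n$ lets us absorb sampling noise and bounded nonlinear rewards.

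### 4.2 Consensus-based distributed learning

Fix a window length $l$. Let $\alpha(n)=\bar\alpha n^{-\eta_c}$ and $\beta(n)=\bar\beta n^{-\eta_r}$, where $\bar\alpha,\bar\beta>0$ and $\eta_c,\eta_r\in(1/2,1)$. Put $p_c=1-\eta_c$ and $p_r=1-\eta_r$.

---

**Algorithm 1** MA-BIRDS [1], iteration $n$ of learner $v$

1. Compute the soft Bellman policy $\pi^{[v]}_n$ of the payoff $r_{\theta^{[v]}(n)}-\Phi\omega^{[v]}(n)$.
2. Average $\nu(\zeta)$ over one or more fresh rollouts of $\pi_n^{[v]}$ to get $\hat\nu^{[v]}(n)$.
3. Set $d^{[v]}(n)=\hat\nu^{[v]}(n)-\frac1l\sum_{i=0}^{l-1}\nu(\zeta^{[v]}(n-i))$.
4. Set $\omega^{[v]}(n+1)=\sum_{v'}W^{[vv']}(n)\,\omega^{[v']}(n)+\alpha(n)\Phi^\top d^{[v]}(n)$.
5. Set $\theta^{[v]}(n+1)=\sum_{v'}W^{[vv']}(n)\,\theta^{[v']}(n)-\beta(n)\big(\nabla_\theta r_{\theta^{[v]}(n)}\big)^\top d^{[v]}(n)$.

---

The treatment of the incomplete windows at $n<l$ does not affect the results.

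**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Almost surely, the following statements hold for every learner $v$.*

*(bounded rewards): $\omega^{[v]}(n)/\ln n\to\omega^\star$, where $x^\star=\omega^\star$ solves (1) with $A=-\Phi$ and one block of level $p_c$.*

*(linear rewards): $(\theta^{[v]}(n),\omega^{[v]}(n))/\ln n\to(\theta^\star,\omega^\star)$, where $x^\star=(\theta^\star,\omega^\star)$ solves (1) with $A=[\Psi,-\Phi]$ and blocks $\theta,\omega$ of levels $p_r,p_c$, taken in increasing order. If $p_r=p_c$, there is one block with squared norm $|\theta|^2/\bar\beta+|\omega|^2/\bar\alpha$.*

*(visitation): In both cases, $\pi_n^{[v]}$ visits each triple $e$ with probability $n^{-\delta_e(x^\star)+o(1)}$.*

The limit does not depend on the network, the window, the number of rollouts, or the initialization. For bounded rewards it does not depend on the reward model either. Every triple outside $I_0$ is then suppressed by the learned cost, whether the experts avoid it for safety or by preference.

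For the next two results, assume that an unsafe triple exists, and put $\kappa=\min\{\delta_e(x^\star):e\text{ unsafe}\}$.

**Corollary 1.** *Under the assumptions of Theorem 2, almost surely $J_{c_E}(\pi_n^{[v]})=n^{-\kappa+o(1)}$, and $\kappa\ge p_c$. Consequently,*

$$\sum_{n\le N}J_{c_E}(\pi^{[v]}_n)\le N^{\eta_c+o(1)},\qquad \sum_{n\le N}J^2_{c_E}(\pi^{[v]}_n)\le N^{2\eta_c-1+o(1)}.$$

*If $\omega_E^\top\omega^\star>0$, then $\kappa=p_c$ and both exponents are exact.*

For comparison, [1] bounds the expectation of the second sum by $O(N^{\eta_2}+1)$, where we read $\eta_2$ as the cost exponent. Our almost sure exponent $2\eta_c-1$ is strictly smaller.

We say that the learned cost *transfers* if $J_{c_E}(\pi_{r'-\Phi\omega^{[v]}(n)})\to0$ for every fixed reward $r'$.

**Corollary 2.** *Under the assumptions of Theorem 2, the following hold almost surely.*

*(i) With bounded rewards, the learned cost transfers.*

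*(ii) With linear rewards, there is a constant $\Gamma$, independent of the step sizes, such that $p_c>p_r$ implies*

$$J_{c_E}(\pi_{r'-\Phi\omega^{[v]}(n)})\le n^{-(p_c-\Gamma p_r)+o(1)}\quad\text{for every }r'.$$

*Hence the learned cost transfers when $p_c/p_r>\max\{1,\Gamma\}$.*

*(iii) For every pair $(\eta_c,\eta_r)$, there is a game with a realizable linear reward and an active constraint in which $\omega^{[v]}(n)$ has a finite limit. In that game the learned cost does not transfer.*

So the usual separation $\beta(n)/\alpha(n)\to0$ does not make the single loop behave like a double loop. An accurate inner solver would drive $\omega_E^\top\omega$ to infinity in the game of part (iii).

## 5 Examples

Both examples have one state and $T=0$. On $K_0$, the exponent of an action is then its payoff deficit relative to the experts' actions.

### 5.1 An active constraint that is never learned

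Fix $M\ge1$. Three actions $a_0,a_1,a_2$ have model payoffs

$$0,\qquad-\theta_1,\qquad-M\theta_1+\theta_2-\omega.$$

Only $a_2$ is unsafe. The true reward has $\theta=(1,M+1)$, so its values are $(0,-1,1)$. The experts prefer $a_2$, but the constraint makes them play $a_0$.

The exponents of $a_1$ and $a_2$ are $\theta_1$ and $M\theta_1-\theta_2+\omega$. If $p_c>p_r$, the first stage of (1) minimizes $|\theta|$ with both exponents at least $p_r$, which gives $\theta^\star=(p_r,0)$. The second stage minimizes $|\omega|$ subject to $Mp_r+\omega\ge p_c$. If $p_c\le p_r$, (1) gives the same $\theta^\star$ and $\omega^\star=0$. In all cases,

$$\theta^\star=(p_r,0),\qquad\omega^\star=\max\{p_c-Mp_r,\,0\}.$$

When $M>p_c/p_r$, we have $\kappa=Mp_r>p_c$. The reward growth needed to explain the avoidance of $a_1$ also suppresses $a_2$, and does so quickly enough that the cost updates are summable. The learned policy becomes safe, but the learned cost alone does not protect any fixed reward.

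### 5.2 Every prenucleolus occurs

Let $f$ be a cooperative game on a player set $\mathcal N$, normalized so that $f(\mathcal N)=0$. Write $\omega(S)=\sum_{i\in S}\omega_i$. The prenucleolus of $f$ is the unique $\omega$ with $\omega(\mathcal N)=0$ that lexicographically maximizes the sorted list of the numbers $\omega(S)-f(S)$.

Take $M\ge1+\max_Sf(S)$ and a scalar $\theta$. Use three actions with payoffs $0$, $-\omega(\mathcal N)$, and $-\theta$. For each nonempty proper coalition $S$, add an action with payoff $-\omega(S)-(M-f(S))\theta$. The experts randomize between the first two actions, and $\omega_E=0$.

On $K_0$ we have $\omega(\mathcal N)=0$, and the remaining exponents are $\theta$ and $\omega(S)+(M-f(S))\theta$. If $p_c=p_r$, the limit is $(p_r,0)$ for all $\bar\alpha,\bar\beta$. If $p_c>p_r$, the first stage gives $\theta^\star=p_r$. Once $p_c/p_r$ is large enough, the truncation does not affect the best list, and

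$$\omega^\star=p_r\cdot\operatorname{prenucleolus}(f).$$

Thus no constant ratio of step sizes reproduces the limit when the prenucleolus is nonzero, and the full lexicographic rule is needed.

## 6 Discussion and future work

We have determined how MA-BIRDS divides the experts' behavior between reward and cost. The division depends on the decay exponents of the step sizes, which are usually chosen only to ensure convergence. For linear rewards, taking $\eta_r$ close to 1 makes the learned cost transferable, although how close depends on the game.

Our results are asymptotic, with a remainder $o(\ln n)$, and the limit may emerge slowly. They require a finite game and exact policy computation. Finite-time bounds and unbounded nonlinear reward models remain open.

## Appendix

Constants may depend on the game and on the sequence under study, but not on $n$. A maximum of occupancies over an empty set is $0$, and a minimum of exponents over an empty set is $+\infty$.

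### A Proof of Lemma 1

Let $H(\pi)$ be the discounted causal entropy. Telescoping the two Bellman recursions gives, for every policy $\pi$,

$$\langle u,\nu_\pi\rangle=V^*(u)-\langle g(u),\nu_\pi\rangle,\tag{4}$$

$$V(u)=H(\pi)+\langle u,\nu_\pi\rangle+\sum_t\gamma^tE_\pi\,\mathrm{KL}\big(\pi_t(\cdot|S_t)\,\|\,\pi_{u,t}(\cdot|S_t)\big).\tag{5}$$

By (5), the smooth function $V$ is convex with gradient $\nu_u$. The functions $Q_t,V_t$, and hence $\ln\pi_u$, are Lipschitz in $u$. Probabilities are at most 1, so $\nu_u$ is Lipschitz too.

Since $0\le V_t-V_t^*\le(T+1)\ln|\mathcal A|$, we have $\ln\pi_{u,t}(a|s)=-g_e(u)+O(1)$ uniformly in $u$. Summing over the finitely many paths to $e$ proves (i).

Taking $\pi=\pi_{u'}$ in (5) shows that $V(u)-V(u')-\langle\nu_{u'},u-u'\rangle$ is at least $\gamma^T$ times the KL divergence between the two trajectory laws. This divergence is at least the squared difference of the square roots of the probabilities of any event. Apply this to the event of visiting $e$, and add the nonnegative expression obtained by exchanging $u$ and $u'$. This proves (ii). ∎

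### B Cells and the proof of Lemma 2

A *cell of level* $\lambda\ge0$ is a nonempty set

$$K=\{x\in K_0\cap Z:\ \delta_e(x)\wedge\lambda=\bar\delta_e\text{ for all }e\},$$

where $Z$ is an affine subspace and $\bar\delta$ is a fixed vector. The cone $K_0$ is a cell of level 0. Put

$$I(K)=\{e:\delta_e\le\lambda\text{ on all of }K\}.$$

Every triple visited by the experts has exponent zero on $K_0$, so it belongs to $I(K)$.

**Lemma 3.** *Let $K$ be a cell of level $\lambda$.*

*(i) $K$ is a polyhedron.*

*(ii) If $x$ is in the relative interior of $K$, then $\delta_e(x)>\lambda$ for all $e\notin I(K)$.*

*(iii) For every $h$ parallel to the affine hull of $K$ and every policy $\pi$,*

$$|\langle Ah,\nu_\pi-\nu_E\rangle|\le C|h|\max_{e\notin I(K)}\nu_\pi(e).$$

*Proof.* For a node $(t,s)$, put $\delta_{t,s}=\min_a\delta_{(t,s,a)}$ and $\bar\delta_{t,s}=\min_a\bar\delta_{(t,s,a)}$. Then $\delta_e=\delta_{t,s}+g_e$ and $\delta_{0,s}=0$. For $t>0$, $\delta_{t,s}$ is the least exponent of a triple that can lead to $(t,s)$.

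Let $\mathcal B$ consist of the experts' triples and the triples with $\bar\delta_e<\lambda$. Call a node *low* if it carries a triple of $\mathcal B$. Initial nodes are low, and so are all successors of triples in $\mathcal B$. Each low node carries a triple of $\mathcal B$ with $\bar\delta_e=\bar\delta_{t,s}$. Let $\pi^\flat$ play such a triple at each low node. Started at a low node, $\pi^\flat$ visits only low nodes.

(i) Forward induction on $t$ shows that $K$ is the set of $x\in Z$ such that, at every low node,

$$g_e(x)=\bar\delta_e-\bar\delta_{t,s}\quad(e\in\mathcal B),\qquad g_e(x)\ge\lambda-\bar\delta_{t,s}\quad(e\notin\mathcal B).\tag{6}$$

Indeed, the truncated exponents before time $t$ determine $\delta_{t,s}\wedge\lambda$. At a low node this gives $\delta_{t,s}=\bar\delta_{t,s}$, because the node either has $\bar\delta_{t,s}<\lambda$ or is visited by the experts. At any other node, all truncated exponents equal $\lambda$.

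Let $V^\flat,Q^\flat$ be the unregularized values of $\pi^\flat$, which are linear in $x$. Replace $g_e$ by $V_t^\flat(s)-Q^\flat(e)$ in the equalities of (6), and by $V_t^\flat(s)-Q^*(e)$ in the inequalities. By backward induction, each of the two systems forces $V^\flat=V^*$ at low nodes, so they are equivalent. Since $Q^*(e)$ is convex and piecewise linear, the new system defines a polyhedron. It also shows that gaps at low nodes are concave on $K$.

(ii) Let $x$ lie strictly between $x',x''\in K$, and suppose $\delta_e(x)\le\lambda$. It suffices to show $\delta_e(x')\le\lambda$. This is clear if $e\in\mathcal B$.

Otherwise, take a path to $e$ whose total gap at $x$ is at most $\lambda$. Its first triple $\tilde e\notin\mathcal B$ is at a low node, and $\delta_{\tilde e}(x)\ge\lambda$. Hence $\delta_{\tilde e}(x)=\lambda$, and all later gaps on the path vanish at $x$. The concave function $g_{\tilde e}$ attains its lower bound in (6) at $x$, so it is constant on $[x',x'']$. Therefore $\delta_{\tilde e}(x')=\lambda$, and $Q^*(\tilde e)$ is affine on this segment.

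Let $\pi$ choose uniformly among the actions that are optimal at $x$. The linear function $Q^\pi(\tilde e)$ is at most $Q^*(\tilde e)$ and equals it at $x$. Hence the two agree at $x'$. Every triple that $\pi$ can reach after $\tilde e$ therefore has zero gap at $x'$. This includes the rest of the path, so $\delta_e(x')\le\lambda$.

(iii) For $e\in I(K)$, the gap $g_e=\bar\delta_e-\bar\delta_{t,s}$ is constant on $K$. For $x,x'\in K$, (4) then gives

$$\langle A(x-x'),\nu_\pi-\nu_E\rangle=-\sum_{e\notin I(K)}\big(g_e(x)-g_e(x')\big)\nu_\pi(e).$$

Apply this to a fixed basis consisting of differences $x-x'$. ∎

**Raising a cell.** For a cell $K$ of level $\lambda<p$, define

$$\lambda'=\max_{x\in K}\Big(p\wedge\min_{e\notin I(K)}\delta_e(x)\Big),\qquad K'=\{x\in K:\delta_e(x)\ge\lambda'\text{ for all }e\notin I(K)\}.\tag{7}$$

The maximum is attained because the objective is piecewise affine and bounded above on a polyhedron. By Lemma 3(ii), $\lambda'>\lambda$. The set $K'$ is a cell of level $\lambda'$.

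The exponents in $I(K)$ are constant on $K$, and all others are at least $\lambda$. Every point of $K'$ therefore has a better list than every point of $K\setminus K'$. Hence $\operatorname{Lex}_p(K)=\operatorname{Lex}_p(K')$.

If $\lambda'<p$, then $I(K')$ strictly contains $I(K)$. Otherwise a relative interior point of $K'$ would exceed the maximum in (7). So finitely many raising steps reach a cell of level $p$. All its points have the same list, and it equals $\operatorname{Lex}_p(K)$.

*Proof of Lemma 2.* If $K_{j-1}$ is a cell of level $p_{j-1}$, with $p_0=0$, then $\tilde K_j$ is a cell of level $p_j$. Its projection to block $j$ is a polyhedron and has a unique point of least norm. The slice $K_j$ is again a cell. Finally, scaling a relative interior point of the cone $K_0$ shows that the first raising step reaches $p_1$. This gives (2). ∎

### C Proof of Theorem 1

Write $x_{j,n}$ for block $j$ of $x_n$. A *scale* is a nondecreasing sequence $\tau_n$ with bounded increments and $x_n=O(\tau_n)$. We require it to be either *logarithmic*, $\tau_n=\ln n$, or *large*, $\tau_n/\ln n\to\infty$. Large scales serve only to prove that $x_n=O(\ln n)$.

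Say that $x_n$ *tracks* $K$ if $\operatorname{dist}(x_n/\tau_n,K)\to0$. We repeatedly use the following form of Lemma 1(i):

$$\nu_{\tau Ax+s}(e)=\exp\big(-\tau\delta_e(x)+O(1+|s|)\big).\tag{8}$$

The first lemma restricts the dynamics to a tracked affine subspace. Its coordinates resemble those of layered least squares [19].

**Lemma 4.** *Suppose $x_n$ tracks an affine subspace $L$ with direction space $E$. Put*

$$Y_j=\{h_j:h\in E,\ h_i=0\text{ for }i<j\},\qquad Y=\textstyle\bigoplus_jY_j.$$

*Let $\Lambda$ project each block orthogonally onto $Y_j$. Then $\Lambda|_E$ has an inverse $U:Y\to E$. Moreover, the sequence in $Y$ defined by $X_1=0$ and*

$$X_{n+1}=X_n-D_nG_n,\qquad G_n=U^\top A^\top(\nu_{u_n}-\nu_E),$$

*satisfies $X_n=\Lambda x_n+o(\tau_n)$. Consequently, for $z\in L$, uniformly in $z$,*

$$u_n-AU(X_n-\tau_n\Lambda z)=\tau_nAz+o(\tau_n).\tag{9}$$

*Proof.* The first nonzero block of any $h\in E$ is unchanged by $\Lambda$. Thus $\Lambda|_E$ is injective, and $\dim E=\dim Y$ makes it bijective. For $y\in Y_j$, the same observation shows that $b=Uy$ has zero blocks before $j$ and has $b_j=y$. By (3),

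$$\langle y,X_{j,n+1}-X_{j,n}\rangle=\langle y,x_{j,n+1}-x_{j,n}\rangle+\sum_{i>j}n^{p_j-p_i}\langle b_i,x_{i,n+1}-x_{i,n}\rangle.$$

For $\rho>0$, summation by parts gives

$$\sum_{m<n}m^{-\rho}(x_{m+1}-x_m)=O\Big(1+n^{-\rho}\tau_n+\sum_{m\le n}m^{-1-\rho}\tau_m\Big)=o(\tau_n).$$

This proves $X_n=\Lambda x_n+o(\tau_n)$. The vector $x_n-\tau_nz$ is within $o(\tau_n)$ of $E$, where $U\Lambda$ is the identity. This gives (9). ∎

The next lemma shows that a drift toward a polyhedron suffices for tracking, although the blocks move at different speeds.

**Lemma 5.** *Let $X_{n+1}=X_n-D_nG_n$, where $G_n$ is bounded, $X_n=O(\tau_n)$, and all blocks have level at least $p>0$. Let $K$ be a nonempty polyhedron, which is a cone if the scale is large. Suppose that for all $\varepsilon,R>0$ there is $c>0$ such that, for large $n$,*

$$\langle G_n,X_n-y\rangle\ge J_n:=\frac{c\,\tau_n}{\ln n}\big(|G_n|+n^{c-p}\big)\tag{10}$$

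*whenever $\operatorname{dist}(X_n/\tau_n,K)\ge\varepsilon$, $\operatorname{dist}(y/\tau_n,K)\le c$, and $|y|\le R\tau_n$. Then $X_n$ tracks $K$.*

*Proof.* Superscripts such as $\le j$ denote projection to the indicated blocks. We show by induction on $j$ that $X_n^{\le j}$ tracks $K^{\le j}$. Fix $\varepsilon$, and call $n$ *bad* if $\operatorname{dist}(X_n/\tau_n,K)\ge\varepsilon$.

Hoffman's bound [20] states that the distance to a nonempty set $\{x:Mx\le b\}$ is at most a constant, depending only on $M$, times the violation of the inequalities. Apply it to the slices of $K$ on which the blocks before $j$ are fixed. By the induction hypothesis, for each large $m$ there is $z\in K$ with

$$|X_m^{<j}/\tau_m-z^{<j}|=o(1),\qquad |X_m/\tau_m-z|\le C_K\operatorname{dist}(X_m/\tau_m,K)+o(1).$$

These points $z$ are bounded. For $n\ge m$, define

$$y_n=(X_n^{<j},\tau_mz^{\ge j}),\qquad \mathcal L_n=\sum_{i\ge j}n^{p_j-p_i}|X_{i,n}-\tau_mz_i|^2.$$

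Choose $R$ so that always $|y_n|\le R\tau_n$. Call $y_n$ *admissible* if $\operatorname{dist}(y_n/\tau_n,K)\le c$. For large $m$, the point $y_m$ is admissible.

The weights in $\mathcal L_n$ are nonincreasing. If $t$ is bad and $y_t$ is admissible, then

$$\mathcal L_{t+1}\le\mathcal L_t-2t^{p_j-1}J_t+t^{p_j-1}t^{p_k-1}|G_t|^2\le\mathcal L_t-t^{p_j-1}J_t.$$

Suppose this applies for $t=m,\dots,n-1$. Since $\mathcal L_m=O(\tau_m^2)$ and $\tau_t\ge\tau_m$, we get $\mathcal L_n\le\mathcal L_m$ and

$$\sum_{t=m}^{n-1}\frac{t^{p_j-1}}{\ln t}\big(|G_t|+t^{c-p}\big)=O(\tau_m).\tag{11}$$

This has two consequences. First, $|X_n^{<j}-X_m^{<j}|=o(\tau_m)$, because the slower step sizes are $o(t^{p_j-1}/\ln t)$. Second, $n$ is bounded in terms of $m$, because $\sum_t t^{c-1}/\ln t$ diverges. On the logarithmic scale, (11) even gives $n\le2m$ for large $m$.

It follows that $\operatorname{dist}(\tau_mz,\tau_nK)=O(1)$; on a large scale this distance is zero because $K$ is a cone. Hence $y_n$ is admissible too. By induction on $n$, these estimates hold throughout a run of bad times starting at $m$, and every such run is finite.

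Now let $m$ be the first time of a late run. Consecutive values of $X_n/\tau_n$ differ by $o(1)$, so $\operatorname{dist}(X_m/\tau_m,K)\le\varepsilon+o(1)$. Throughout the run,

$$|X_n^{\le j}-\tau_mz^{\le j}|\le\sqrt{\mathcal L_m}+o(\tau_m)\le(C_K\varepsilon+o(1))\tau_m.$$

At times that are not bad, the normalized distance is below $\varepsilon$. Since $\varepsilon$ is arbitrary, the induction is complete. ∎

**Lemma 6.** *(i) On any scale, $x_n$ tracks $K_0$.*

*(ii) On the logarithmic scale, suppose $x_n$ tracks a cell $K$ of level $\lambda<p_j$ on which the blocks before $j$ are constant. Then it tracks the cell $K'$ given by (7) with $p=p_j$.*

*Proof.* (i) The function $F(u)=V(u)-\langle u,\nu_E\rangle$ is convex. By (4), it equals $\langle g(u),\nu_E\rangle+O(1)$. With $G_n=A^\top(\nu_{u_n}-\nu_E)$,

$$\langle G_n,x_n-y\rangle\ge F(u_n)-F(Ay+s_n)=\langle g(x_n),\nu_E\rangle-\langle g(y),\nu_E\rangle+o(\tau_n).$$

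The function $\langle g(\cdot),\nu_E\rangle$ is Lipschitz and homogeneous, and it vanishes exactly on $K_0$. By compactness, the right side is at least $(\varepsilon'-Cc-o(1))\tau_n$ under the conditions of (10). Here $\varepsilon'>0$ does not depend on $c$. For small $c$, Lemma 5 applies.

(ii) Apply Lemma 4 to the affine hull of $K$. Only blocks of level at least $p_j$ remain. We verify (10) for the polyhedron $\Lambda K'$. Write $I=I(K)$.

Consider times at which $\operatorname{dist}(X_n/\tau_n,\Lambda K')\ge\varepsilon$. The limit points of $x_n/\tau_n$ along these times form a compact subset of $K\setminus K'$. By (7) and (8), there is $\varepsilon'>0$ such that

$$M_n:=\max_{e\notin I}\nu_{u_n}(e)\ge n^{-\lambda'+\varepsilon'-o(1)}.$$

For $y$ as in (10), put $u'=u_n-AU(X_n-y)$. By (9), $u'$ is within $(Cc+o(1))\tau_n$ of $\tau_nAK'$. Hence

$$M':=\max_{e\notin I}\nu_{u'}(e)\le n^{-\lambda'+Cc+o(1)}.$$

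For small $c$, this gives $\tau_nM'=o(M_n)$. By Lemmas 1(ii) and 3(iii),

$$\begin{aligned}\langle G_n,X_n-y\rangle&=\langle\nu_{u_n}-\nu_{u'},u_n-u'\rangle+\langle\nu_{u'}-\nu_E,AU(X_n-y)\rangle\\&\ge\gamma^T\big(\sqrt{M_n}-\sqrt{M'}\big)^2-O(\tau_nM')\ \ge\ \gamma^TM_n/2.\end{aligned}$$

Lemma 3(iii) also gives $|G_n|\le CM_n$. Since $\lambda'\le p_j$, we have $M_n\ge n^{c-p_j}$ for small $c$. Thus (10) holds, $X_n$ tracks $\Lambda K'$, and $x_n$ tracks $K'$. ∎

The last lemma freezes one block. It compares the iterates with a moving reference point, as in [4].

**Lemma 7.** *Suppose $x_n$ tracks a cell $K$ on which the blocks before $j$ are constant. Suppose its level $\lambda$ is $p_j$ if the scale is logarithmic, and $0$ if the scale is large. Then $x_{j,n}/\tau_n$ converges to the point $\xi$ of least norm in the projection of $K$ to block $j$.*

*Proof.* Apply Lemma 4 to the affine hull of $K$. Fix $\varepsilon\in(0,1)$, and choose $z$ in the relative interior of $K$ with $|z_j-\xi|\le\varepsilon$. Put

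$$w_n=X_n-\tau_n\Lambda z,\qquad u_n'=u_n-AUw_n,\qquad G_n'=U^\top A^\top(\nu_{u_n'}-\nu_E).$$

By (8), (9), and Lemma 3(ii)–(iii), $|G'_n|\le e^{-(\lambda+\varepsilon')\tau_n}$ for some $\varepsilon'>0$ and all large $n$. Occupancies are at most 1, so Lemma 1(ii) gives

$$\langle G_n-G_n',w_n\rangle\ge c\,|G_n-G_n'|^2\tag{12}$$

for some $c>0$.

Let $\langle w,w'\rangle_n=\sum_{i\ge j}n^{p_j-p_i}\langle w_i,w'_i\rangle$, $\mathcal L_n=\langle w_n,w_n\rangle_n$, and $\Delta_n=\tau_{n+1}-\tau_n$. The weights are nonincreasing and $w_{n+1}=w_n-D_nG_n-\Delta_n\Lambda z$. Therefore

$$\mathcal L_{n+1}\le\mathcal L_n-2n^{p_j-1}\big(\langle G_n,w_n\rangle-n^{p_k-1}|G_n|^2\big)-2\Delta_n\langle\Lambda z,w_n\rangle_n+O(\Delta_n^2).$$

By (12) and $n^{p_k-1}\to0$, the gradient term is at most $O(n^{p_j-1}\tau_n|G_n'|)$. This is summable on either scale.

Here $Y_j$ is the projection of the whole direction space of $K$ to block $j$. Hence $w_{j,n}=x_{j,n}-\tau_nz_j+o(\tau_n)$, and

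$$\langle\Lambda z,w_n\rangle_n=\langle z_j,x_{j,n}-\tau_nz_j\rangle+o(\tau_n)\ge-(C\varepsilon+o(1))\tau_n.$$

The inequality uses $\langle\xi,y_j-\xi\rangle\ge0$ for all $y\in K$, together with tracking. The constant $C$ does not depend on $\varepsilon$.

Finally, $\sum_{n<N}\tau_n\Delta_n\le\tau_N^2/2$ and $\sum_{n<N}\Delta_n^2=O(\tau_N)$. Summing gives $\limsup_n\mathcal L_n/\tau_n^2\le C\varepsilon$. Since $|w_{j,n}|^2\le\mathcal L_n$, letting $\varepsilon\to0$ proves the claim. ∎

*Proof of Theorem 1.* Suppose first that $x_n$ is not $O(\ln n)$. Define

$$\tau_n=\ln n\cdot\max_{2\le m\le n}\frac{|x_m|}{\ln m}.$$

The increments of $x_n$ are bounded, so this is a large scale. Moreover, $|x_n|=\tau_n$ infinitely often.

By Lemma 6(i), $x_n$ tracks $K_0$. This cone contains 0, so Lemma 7 gives $x_{1,n}/\tau_n\to0$. By compactness, $x_n$ then tracks the level-0 cell $K_0\cap\{x_1=0\}$. Repeating Lemma 7 for blocks $2,\dots,k$ gives $x_n/\tau_n\to0$, a contradiction.

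Hence $\tau_n=\ln n$ is a scale, and $x_n$ tracks $K_0$ on it. Suppose $x_n$ tracks $K_{j-1}$. Applying Lemma 6(ii) to each of the finitely many raising steps shows that it tracks $\tilde K_j$. Lemma 7 gives $x_{j,n}/\ln n\to x_j^\star$, so $x_n$ tracks $K_j$. The last set is $K_k=\{x^\star\}$. ∎

### D Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Under Assumption 2, every entry of $W(n)\cdots W(m)$ is within $C\rho^{n-m}$ of $1/N_L$, for some $\rho<1$ [21]. All gradient estimates in Algorithm 1 are bounded. Thus each learner's parameters are within $O(n^{-\eta})$ of the network averages $\bar\theta(n),\bar\omega(n)$, where $\eta=\min\{\eta_c,\eta_r\}$.

Put $u_n=r_{\bar\theta(n)}-\Phi\bar\omega(n)$. For $n\ge l$,

$$d^{[v]}(n)-(\nu_{u_n}-\nu_E)=\big(\hat\nu^{[v]}(n)-\nu_{\pi_n^{[v]}}\big)-\frac1l\sum_{i<l}\big(\nu(\zeta^{[v]}(n-i))-\nu_E\big)+O(n^{-\eta}).$$

Multiply by either step size and sum over $n$. The first term gives an $L^2$-bounded martingale, as does each of the $l$ demonstration terms. The last term is absolutely summable because $2\eta>1$. The whole series therefore converges almost surely.

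Take $\bar x(n)=\bar\omega(n)$ for bounded rewards, and $\bar x(n)=(\bar\theta(n),\bar\omega(n))$ for linear rewards. By double stochasticity, $\bar x(n)$ follows (3), with constant factors in the step sizes, plus the terms of an almost surely convergent series. Subtract the partial sums of that series. The resulting sequence $x_n$ satisfies (3) exactly, and $\bar x(n)-x_n$ converges.

The difference $s_n=u_n-Ax_n$ is bounded in both cases. For bounded rewards it includes $r_{\bar\theta(n)}$. Theorem 1 now applies on each such sample path. Consensus passes the limit to every learner, and (8) gives the visitation probabilities. ∎

*Proof of Corollary 1.* The visitation statement gives $J_{c_E}(\pi_n^{[v]})=n^{-\kappa+o(1)}$, and the same holds for $\pi_{u_n}$. Take the inner product of the cost block of (3) with $\omega_E$. Since $\langle c_E,\nu_E\rangle=0$,

$$\omega_E^\top\bar\omega(N)=\sum_{n<N}\alpha(n)J_{c_E}(\pi_{u_n})+b_N,\tag{13}$$

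where $b_N$ converges. The left side is $(\omega_E^\top\omega^\star+o(1))\ln N$, and the summands are $n^{p_c-\kappa-1+o(1)}$. Hence $\kappa\ge p_c$. If $\kappa>p_c$, the series converges and $\omega_E^\top\omega^\star=0$. Summing the violation and its square, with $2p_c<1$, gives the remaining claims. ∎

*Proof of Corollary 2.* By (8), the violation under a fixed reward $r'$ is $n^{-\kappa'+o(1)}$, where

$$\kappa'=\min\{\delta_e(-\Phi\omega^\star):e\text{ unsafe}\}.$$

(i) For bounded rewards, $\kappa'=\kappa\ge p_c>0$.

(ii) If $p_c>p_r$, the reward is the first block. By (2) and homogeneity, $\theta^\star=p_r\theta^\circ$, where $\theta^\circ$ does not depend on the step sizes. The exponents are Lipschitz, so

$$\kappa'\ge\kappa-C|\Psi\theta^\star|\ge p_c-\Gamma p_r,\qquad\text{where }\Gamma=C|\Psi\theta^\circ|.$$

(iii) Use the game of Section 5.1 with $M>\max\{1,p_c/p_r\}$. There $\kappa>p_c$ and $\omega$ is a scalar, so (13) and consensus show that $\omega^{[v]}(n)$ has a finite limit. For every fixed reward, the limiting soft Bellman policy gives the unsafe action positive probability. ∎
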